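\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\Df}{\mathcal D}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{The Regularity Threshold for Exact Equivariance in\\
Multidimensional Functional Covariance Estimation}
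\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a covariance estimator can return the same fit from the same sparse
functional data recorded in different coordinates. The domain is the torus of
dimension \(d\ge2\), and each of \(n\) subjects has a fixed number of noisy
observations. An estimator is \(k\)-equivariant if, with probability tending to
one, its fitted values at the sampled locations are exactly unchanged under all
diffeomorphisms in a \(C^k\) ball simultaneously. The threshold is \(k=d\).
At every model with a non-constant \(C^1\) covariance and a regular likelihood,
no \(k\)-equivariant estimator is consistent if \(k\le d\), and for \(k>d\) the
squared error of the fitted values is at least of order
\[
n^{-2(k-d)/(2k-d)} .
\]
Conversely, consider centred sub-Gaussian models, with bounds on the design and
error densities, whose covariance is \(C^\beta\), \(\beta>1\), and separates
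locations to first order. For these we construct a consistent
\(k\)-equivariant estimator for every \(k>d\). For \(k>d+1\) its error is at
most the usual smoothing rate \(n^{-\beta/(\beta+d)}\) plus the displayed term,
the latter up to an arbitrarily small power of \(n\). In that range the price
of equivariance is therefore a loss of \(d\) derivatives. The separation
condition cannot be dropped when \(d\ge3\): at a regular model that does not
depend on two of the coordinates, consistency and \(k\)-equivariance are
incompatible for every \(k\).
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A random field on a surface or in a volume does not come with preferred
coordinates. Two analysts may receive the same measurements, attach coordinates
to the measurement sites in different ways, and run the same program. One would
like them to report the same covariances, principal components and scores.

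In the sparse setting the data are
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
with \(m\ge2\) fixed. The covariance \(C\) of \(X\) is estimated by pooling
products of responses observed at nearby locations \cite{YMW}, and nearness
depends on the coordinates. Nemb\'e \cite{Nembe} studied this dependence for the
local-linear smoother on a one-dimensional domain. Even when the bandwidth is
adjusted using the change of coordinates, that smoother commutes with it for
all data only if the change is affine. Otherwise the discrepancy is governed by
curvature. That result concerns one procedure, and it leads to a question about
all of them:

\begin{quote}
\emph{Under which changes of coordinates can a consistent covariance estimator
be exactly equivariant, and how much accuracy must it give up?}
\end{quote}

On an interval, procedures based on the ranks of the observation times are
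unaffected by every increasing change of time \cite{Stute}. In dimension
\(d\ge2\) there is no such device, because a diffeomorphism can send any finite
list of distinct points to any other list of the same length. An estimator that
is equivariant for \emph{all} data must then ignore the locations. We keep exact
equality of the fitted values, simultaneously for all changes of coordinates in
a \(C^k\) ball, and allow an exceptional set of data whose probability tends to
zero. We call this \emph{\(k\)-equivariance}. The estimator is never told which
coordinates it is working in.

\subsection*{Main result: the threshold, the price and the role of symmetry}

Precise definitions are in Section~\ref{sec:framework}. The loss \(\ell_n\) is
the mean squared error over all pairs of sampled locations. A \emph{regular}
model has a non-constant \(C^1\) covariance, a bounded design density, and a
positive likelihood with finite Fisher information in the locations. The class
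\(\mathcal P(\beta,L)\) consists of centred sub-Gaussian models, with bounds on
the design and error densities, whose covariance is \(C^\beta\) and satisfies
\(\sup_u|C(s,u)-C(t,u)|\ge|s-t|/L\).

\begin{theorem}[Threshold and price of exact equivariance]
\label{thm:main}
Let the domain be the torus of dimension \(d\ge2\), and let \(k\ge1\) and
\(\beta>1\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \emph{Impossibility.} If \(k\le d\), no estimator is both consistent and
\(k\)-equivariant at a regular model.

\item \emph{Existence.} If \(k>d\), some estimator is consistent and
\(k\)-equivariant, uniformly over \(\mathcal P(\beta,L)\).

\item \emph{Loss of \(d\) derivatives.} If \(k>d\), every estimator that is
\(k\)-equivariant at a regular model satisfies there
\[
\boxed{\ \lim_{c\downarrow0}\,\liminf_{n\to\infty}\,
\PP\bigl\{\ell_n>c\,n^{-2(k-d)/(2k-d)}\bigr\}=1.\ }
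\]
If \(k>d+1\) and \(0<\sigma<k-d\), some \(k\)-equivariant estimator satisfies,
uniformly over \(\mathcal P(\beta,L)\),
\[
\boxed{\ \ell_n=O_P\bigl(n^{-\beta/(\beta+d)}+n^{-2\sigma/(2\sigma+d)}\bigr).\ }
\]

\item \emph{Symmetry obstruction.} Let \(d\ge3\). At a regular model that does
not depend on the last two coordinates of the locations, no estimator is both
consistent and \(k\)-equivariant, however large \(k\) is.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives (i) and the lower bound in (iii).
Theorem~\ref{thm:upper} gives (ii) and the upper bound in (iii).
Statement (iv) is Theorem~\ref{thm:symmetry}.
\end{proof}

The negative statements hold at each single model, so they bind even an analyst
who knows \(C\). They come from a volume argument. A \(C^k\) change of
coordinates can move \(M\) sample points independently, each by about
\(M^{-k/d}\). These motions enlarge the set of data that produce a given
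accurate fit, and the enlarged sets must remain disjoint. The logarithmic gain
in volume is proportional to \(M^{1-k/d}\), which is where \(k=d\) enters.

The positive statements come from building common coordinates. The analysts
first use the responses to agree on finitely many sample points. They then
correct their charts at finer and finer scales. At scale \(\rho\) they make
\(\rho^{-d}\) rounding decisions while disagreeing by about \(\rho^k\), so a
rounding mesh slightly larger than \(\rho^{k-d}\) makes all decisions coincide.

\paragraph{Consequences.}
For \(d=2\), a bound on second derivatives of the coordinate change is
insufficient, whereas a H\"older bound on them suffices. For \(\beta\ge2\) there
is a second threshold: the usual rate \(n^{-\beta/(\beta+d)}\) is attainable on
\(\mathcal P(\beta,L)\) if \(k>d+\beta/2\), and is unattainable at every regular
model if \(k<d+\beta/2\). Eigenvalues and PACE scores computed from the fit
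inherit its exact invariance.

\paragraph{Relation to sparse FDA.}
Rates in fixed coordinates are studied in \cite{ZhangWang,TeradaYara,YanYao}.
We use \(n^{-\beta/(\beta+d)}\), the rate for smoothing a \(C^\beta\) function of
\(2d\) variables, as a benchmark and do not assert that it is minimax. To our
knowledge, earlier work gives neither a consistent estimator that is exactly
equivariant under a full ball of diffeomorphisms in dimension \(d\ge2\), nor a
lower bound for such estimators.

\paragraph{Organization.}
After the definitions of Section~\ref{sec:framework}, the lower bound is proved
in Section~\ref{sec:lower} and the estimator is built in
Section~\ref{sec:upper}. Section~\ref{sec:symmetry} concerns symmetric models,
and Section~\ref{sec:consequences} collects corollaries.

\paragraph{Scope.}
For \(d<k\le d+1\) we prove consistency and the lower bound, but no matching
rate. The bounds in (i) and (iii) use that equivariance is simultaneous over the
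ball. The estimator depends on the constants defining the model class and the
ball, and we make no claim of computational efficiency.

\section{Sparse functional data and exact equivariance}
\label{sec:framework}

Let \(E=\TT^d=\RR^d/\ZZ^d\), \(d\ge2\). We write \(|\cdot|\) for the maximum
norm and for the distance it induces on \(E\). For \(\kappa>0\), let \(l\) be
the largest integer strictly below \(\kappa\). The \(C^\kappa\) norm
\(\|\cdot\|_\kappa\) is the maximum of the suprema of all derivatives of order
at most \(l\) and of the \((\kappa-l)\)-H\"older constants of those of order
\(l\). Thus \(\kappa=2\) means \(C^{1,1}\) and \(\kappa=3\) means \(C^{2,1}\).
We put \(\|\cdot\|_0=\|\cdot\|_\infty\), and ``\(C^1\)'' keeps its usual meaning
of continuous differentiability. For \(\kappa\ge1\), let
\[
\Df_\kappa(R)=\bigl\{\psi\text{ a }C^1\text{ diffeomorphism of }E:\
\|\nabla\psi\|_{\kappa-1}\le R,\ \|\nabla(\psi^{-1})\|_{\kappa-1}\le R\bigr\}.
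\]
A radius \(R\ge2\) is fixed throughout. We use freely the standard product,
composition, inversion and interpolation bounds for H\"older norms
\cite[Appendix A]{Hormander}.

In \eqref{eq:model} the \(X_i\) are i.i.d., jointly measurable and centred, with
covariance \(C\). The \(T_{ij}\) are i.i.d.\ with density \(f\), the \(e_{ij}\)
are i.i.d.\ and centred, and the three families are independent. We also number
the \(N=nm\) observations by a single index, and write
\[
D=(T_a,Y_a)_{a\le N},\qquad \psi D=(\psi(T_a),Y_a)_{a\le N}.
\]
An estimator assigns to \(D\), in a Borel way, a kernel \(\hat C^D\). Its
fitted matrix and its loss are
\[
F(D)=\bigl(\hat C^D(T_a,T_b)\bigr)_{a,b\le N},\qquad
\ell_n=\frac1{N^2}\sum_{a,b}\{F_{ab}(D)-C(T_a,T_b)\}^2 .
\]
It is \emph{consistent} if \(\ell_n\to0\) in probability.

\begin{definition}[Exact equivariance]
An estimator is \emph{\(k\)-equivariant} at a model if the event
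\[
\mathcal E_n=\{F(\psi D)=F(D)\ \text{for all }\psi\in\Df_k(R)\}
\]
has probability tending to one.
\end{definition}

The event \(\mathcal E_n\) is co-analytic. It therefore contains a Borel set of
the same probability, which we use in its place when needed.

\begin{remark}[Why fitted values]
Suppose that \(\hat C^{\psi D}(\psi s,\psi t)=\hat C^D(s,t)\) for all \(s,t\)
and all \(\psi\in\Df_k(R)\), for just one \(D\). Taking \(\psi\) that fix the
sample shows that \(\hat C^D\) is locally constant on the connected set of pairs
of distinct unsampled points. Equality at all query points is thus too much to
ask. The matrix \(F\) suffices to compute principal components and PACE
predictions at the sampled locations.
\end{remark}

\begin{assumption}[Regular model, for the lower bounds]
\label{ass:regular}
The covariance is \(C^1\) and not constant, and \(f\) is bounded. The joint
density \(p(t,y)\) of one subject on \(E^m\times\RR^m\) is positive and \(C^1\)
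in \(t\), and \(\EE|\nabla_t\log p|^2<\infty\).
\end{assumption}

This holds if \(X\) is Gaussian with a non-constant \(C^1\) covariance, the
errors are Gaussian with positive variance, and \(f\) is positive and \(C^1\).

\begin{assumption}[The class \(\mathcal P(\beta,L)\), for the upper bounds]
\label{ass:class}
Here \(\beta>1\), and:
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item \(1/L\le f\le L\).
\item \(\EE\exp\{X(t)^2/L^2\}\le2\) for all \(t\), \(\EE\exp(e_{11}^2/L^2)\le2\),
and \(e_{11}\) has a density bounded by \(L\).
\item \(\|C\|_\beta\le L\).
\item \(\sup_u|C(s,u)-C(t,u)|\ge|s-t|/L\) for all \(s,t\).
\end{enumerate}
\end{assumption}

The set \(\mathcal C\) of covariance kernels satisfying (A3) and (A4) is compact
in the supremum norm. For large \(L\) it contains
\(\sum_{i\le d}\cos2\pi(s_i-t_i)\), and \(\mathcal P(\beta,L)\) contains regular
models. In particular, (A4) allows stationarity and finite rank.

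\section{The dimension obstruction}
\label{sec:lower}

\subsection{Disjoint sets cannot all expand}

\begin{lemma}[Expansion inequality]
\label{lem:expansion}
Let \(\mu\) be a probability with a positive density \(\pi(x,y)\) that is
\(C^1\) in \(x\), where \(x\) lies in a flat torus and \(y\) in a Euclidean
space. Let \((A_z)\) be a countable family of Borel sets. Let \(V_z\) be \(C^1\)
vector fields on the torus, with flows \(\Phi_z^\tau\) acting on \(x\) only.
Suppose that for each \(\tau\in[0,1]\) the sets \(\Phi_z^\tau(A_z)\) are
pairwise disjoint and
\[
\dv V_z+V_z\cdot\nabla_x\log\pi\ \ge\ \lambda-H\qquad\text{on }\Phi_z^\tau(A_z),
\]
where the number \(\lambda>0\) and the function \(H\ge0\) do not depend on
\(z\). Then
\[
\mu\Bigl(\bigcup_zA_z\Bigr)\le e^{-\lambda}+\frac1\lambda\int H\,d\mu .
\]
\end{lemma}

\begin{proof}
For \((x,y)\in A_z\) put
\(q(\tau)=\pi(\Phi_z^\tau x,y)\det\nabla\Phi_z^\tau(x)\). Liouville's formula
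gives \(q'\ge(\lambda-H\circ\Phi_z^\tau)q\), so
\[
q(0)\le e^{-\lambda}q(1)+\int_0^1e^{-\lambda\tau}H(\Phi_z^\tau x,y)\,q(\tau)\,d\tau .
\]
Integrate over \(A_z\), change variables, and sum over \(z\) using disjointness.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Equivariance limits accuracy]
\label{thm:lower}
Fix a regular model and \(k\ge1\), and put \(\kappa=\max(k,d)\). For every
\(\alpha>0\) there is \(c>0\) such that, for all large \(n\) and every
estimator,
\[
\boxed{\ \PP\bigl(\mathcal E_n\cap\{\ell_n\le c\,n^{-2(\kappa-d)/(2\kappa-d)}\}\bigr)\le\alpha.\ }
\]
\end{theorem}

\begin{proof}
Since \(C\) is symmetric and not constant, \(\nabla_sC\) is nonzero somewhere
off the diagonal. After permuting and reflecting the axes, we have
\(\partial_{s_1}C\ge c_0>0\) on an open set \(U\subset E^2\) at positive
distance from the diagonal. Let \(\vartheta:E^2\to[0,1]\) be smooth, supported
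in \(U\), and equal to \(1\) near a closed cube \(U_0\) of positive volume.
Define \(p_0>0\) by \(\PP\{(T_1,T_2)\in U_0\}=4p_0\). Put
\[
M=\lfloor n^{d/(2\kappa-d)}\rfloor\le n,\qquad r=c_1M^{-1/d},\qquad
\delta=c_2r^\kappa,\qquad \eps=c_3(M/n)^{1/2},
\]
where \(c_1,c_2,c_3\) will be chosen small, in this order. Both \(M\delta\) and
\((M/n)^{1/2}\) have order \(n^{-(\kappa-d)/(2\kappa-d)}\). Hence
\(\delta=o(\eps)\), and \(\delta=o(r)\) because \(\kappa\ge2\). It suffices to
prove that \(G=\mathcal E_n\cap\{\ell_n\le\alpha p_0\eps^2/8\}\) has probability
at most \(\alpha\).

\paragraph{Step 1: selecting \(M\) fitted values.}
For distinct indices \(a_1,b_1,\dots,a_M,b_M\), call \(l\) \emph{inaccurate} if
\(|F_{a_lb_l}-C(T_{a_l},T_{b_l})|>\eps\). If the indices are drawn uniformly and
\(D\in G\), the expected fraction of inaccurate \(l\) is at most
\(2\ell_n/\eps^2\le\alpha p_0/4\). By Markov's inequality and Fubini's theorem,
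we can fix non-random indices so that, outside a part of \(G\) of probability at
most \(\alpha/4\), at most \(p_0M\) values of \(l\) are inaccurate.

Call \(l\) \emph{crowded} if \(|T_{a_l}-T_{a_{l'}}|<2r\) for some \(l'\ne l\).
This has probability at most \(\|f\|_\infty(4c_1)^d\). For small \(c_1\) and
large \(n\), with probability at least \(1-\alpha/4\), at most \(p_0M\) values
of \(l\) are crowded and at least \(3p_0M\) have \((T_{a_l},T_{b_l})\in U_0\).
Call \(l\) \emph{useful} if its pair lies in \(U_0\) and it is neither
inaccurate nor crowded.

Let the \emph{label} \(Z(D)\in(\eps\ZZ)^M\) be obtained by rounding each
\(F_{a_lb_l}(D)\) to a nearest multiple of \(\eps\), with a fixed rule for ties.
Let \(A_z\) consist of the \(D\in G\) with label \(z\) and at least \(p_0M\)
useful indices. Then
\begin{equation}
\label{eq:Az}
\PP\Bigl(\bigcup_zA_z\Bigr)\ge\PP(G)-\alpha/2 .
\end{equation}

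\paragraph{Step 2: carrying a point without changing volume.}
Let \(\Psi\) be smooth on \(\RR^d\), supported in \(\{|x|<2\}\), and equal to
\(x_2\) on \(\{|x|\le1\}\). The field
\(\Omega=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)\) is divergence free and
equals the first basis vector \(\mathbf e_1\) on \(\{|x|\le1\}\). Let
\(\chi:\RR^d\to[0,1]\) be smooth, zero for \(|x|\le1/2\), and one for
\(|x|\ge1\). For \(x\in E^N\) define
\[
\Xi_l(x)=\Bigl(\Omega\Bigl(\frac{x_a-x_{a_l}}r\Bigr)\Bigr)_{a\le N},\qquad
w_l(x)=\prod_{l'\ne l}\chi\Bigl(\frac{x_{a_{l'}}-x_{a_l}}r\Bigr),
\]
using shortest representatives of differences. Then
\begin{equation}
\label{eq:vortex}
\dv\Xi_l=0,\qquad \Xi_l\cdot\nabla w_l=0 .
\end{equation}
The first identity holds because component \(a_l\) of \(\Xi_l\) is constant and
\(\dv\Omega=0\). The second holds because
\(\nabla\chi\cdot(\Omega-\mathbf e_1)\equiv0\). Now set
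\[
V_z(x)=\delta\sum_{l\le M}w_l(x)\,\vartheta(x_{a_l},x_{b_l})\,
\tanh\Bigl(\frac{C(x_{a_l},x_{b_l})-z_l}\eps\Bigr)\,\Xi_l(x).
\]

\paragraph{Step 3: the flow is a change of coordinates.}
Along a trajectory \(x(\tau)\) of \(V_z\), all \(N\) points follow one
time-dependent field on \(E\),
\[
v_\tau(t)=\delta\sum_lg_l(\tau)\,\Omega\Bigl(\frac{t-x_{a_l}(\tau)}r\Bigr),
\qquad|g_l|\le1 .
\]
The centres with \(g_l(\tau)\ne0\) are \(r/2\)-separated, so the supports
overlap boundedly. Thus \(\|v_\tau\|_\infty\lesssim\delta\) and
\(\|v_\tau\|_k\lesssim\delta r^{-k}\le c_2\). For small \(c_2\), Gronwall's
inequality puts the flow of \(v\), up to time one, in \(\Df_k(2)\). Consequently,
for \(D\in A_z\), the data \(\Phi_z^\tau D\) equal \(\psi D\) for some
\(\psi\in\Df_k(R)\), and still have label \(z\). The sets \(\Phi_z^\tau(A_z)\)
are therefore disjoint.

\paragraph{Step 4: the flow expands probability.}
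Where \(\vartheta\) or its gradient is nonzero, \(|x_{a_l}-x_{b_l}|>2r\) for
large \(n\), so \(\Xi_l\) does not move \(x_{b_l}\). By \eqref{eq:vortex},
\[
\dv V_z=\delta\sum_lw_l\Bigl\{\frac{\vartheta\,\partial_{s_1}C}{\eps}\,
\tanh'\Bigl(\frac{C-z_l}\eps\Bigr)
+\partial_{s_1}\vartheta\,\tanh\Bigl(\frac{C-z_l}\eps\Bigr)\Bigr\},
\]
with \(C\) and \(\vartheta\) evaluated at \((x_{a_l},x_{b_l})\). The first term
in braces is never negative. Points move by \(O(\delta)=o(\min(r,\eps))\). So an
index that is useful at time zero keeps \(w_l=\vartheta=1\) and
\(|C-z_l|\le2\eps\) up to time one. Lemma~\ref{lem:expansion} applies to the
density \(\pi\) of \(D\), with
\[
\lambda=c_0p_0\tanh'(2)\,\frac{M\delta}\eps,\qquad
H=\delta\sum_l\bigl(\|\partial_{s_1}\vartheta\|_\infty+|\Xi_l\cdot\nabla\log\pi|\bigr).
\]

Subject \(i\) contributes
\(\sum_j\Omega((T_{ij}-T_{a_l})/r)\cdot\nabla_{t_j}\log p(T_{i\cdot},Y_{i\cdot})\)
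to \(\Xi_l\cdot\nabla\log\pi\). The contribution of the subject containing
\(a_l\) has bounded second moment. Given that subject, the other contributions
are independent. They are centred, by integration by parts and
\(\dv\Omega=0\). Each has second moment \(O(r^d)\), as one sees by integrating
first over \(T_{a_l}\). Hence
\[
\EE H\lesssim M\delta\,(1+nr^d)^{1/2}\lesssim M\delta\,(n/M)^{1/2}.
\]
It follows that \(\lambda\gtrsim1/c_3\) and \(\EE H/\lambda\lesssim c_3\), with
constants independent of \(c_3\). For small \(c_3\) the lemma gives
\(\PP(\bigcup_zA_z)\le\alpha/2\), and \eqref{eq:Az} finishes the proof.
\end{proof}

\begin{remark}[Why dimension one is different]
The proof needs a nonzero, compactly supported, divergence-free field. There is
none on the line, in agreement with the existence of rank-based procedures.
\end{remark}

\section{Common coordinates above the threshold}
\label{sec:upper}

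In this section \(k>d\), \(\gamma=\min(\beta,2)\), and all probability bounds
are uniform over \(\mathcal P(\beta,L)\). ``Analyst \(\psi\)'' means the
algorithm run on \(\psi D\), for \(\psi\in\Df_k(R)\).

Responses are the same for all analysts and can serve as common random offsets.
A response \(\omega=Y_{ij}\) has a density bounded by \(L\), given all variables
in \eqref{eq:model} other than \(e_{ij}\) and \(Y_{ij}\). So if
\(x_1,\dots,x_q\) are real functions of those variables, then for
\(0<\delta\le\eps\le1\le y\),
\begin{equation}
\label{eq:offset}
\PP\Bigl\{\min_{l\le q}\dist(x_l,\omega+\eps\ZZ)\le\delta\Bigr\}
\lesssim\frac1y+\frac{qy\delta}\eps .
\end{equation}
The two terms correspond to \(|\omega|>y\) and \(|\omega|\le y\).

\subsection{Agreement on finitely many landmarks}

\begin{lemma}[The covariance determines the chart]
\label{lem:rigidity}
There is \(R_0=R_0(d,\beta,L)\) with the following property. For every
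\(\zeta>0\) there is \(\tau\in(0,\zeta]\) such that, if \(C,K\in\mathcal C\),
the points \(x_1,\dots,x_q\) are \(\tau\)-dense in \(E\), and
\[
|C(x_l,x_{l'})-K(w_l,w_{l'})|\le4\tau\qquad\text{for all }l,l',
\]
then some \(\Theta\in\Df_\gamma(R_0)\) satisfies
\(\max_l|\Theta(x_l)-w_l|\le\zeta\).
\end{lemma}

\begin{proof}
First let \(\Theta\) be a homeomorphism with \(K(\Theta s,\Theta t)=C(s,t)\),
where \(C,K\in\mathcal C\). Fix \(w\in E\). By (A4),
\(\sup_u|v\cdot\nabla_wK(w,u)|\ge|v|/L\) for every \(v\). Choose
\(u_1,\dots,u_d\) in turn, each time applying this with \(v\) orthogonal to the
gradients already obtained. The map \(G=(K(\cdot,u_i))_{i\le d}\) then has
\(|\det\nabla G(w)|\gtrsim1\). So it has a local inverse, bounded in
\(C^\gamma\), on a ball of fixed radius. Moreover
\(G\circ\Theta=(C(\cdot,\Theta^{-1}u_i))_i\) is bounded in \(C^\gamma\). Hence
\(\Theta\) is \(C^1\) with a uniformly bounded gradient. The formula
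\(\Theta=G^{-1}\circ(G\circ\Theta)\) then holds on a ball of fixed radius around
\(\Theta^{-1}w\), and bounds \(\|\nabla\Theta\|_{\gamma-1}\). Exchanging \(C\)
and \(K\) gives \(\Theta\in\Df_\gamma(R_0)\) for a constant \(R_0\).

Suppose the lemma fails for this \(R_0\) and some \(\zeta\), along a sequence
\(\tau\to0\). Pass to a subsequence on which the kernels converge uniformly to
\(C,K\in\mathcal C\) and the sets \(\{(x_l,w_l)\}\) converge in Hausdorff
distance to a compact \(\Gamma\subset E^2\). The first projection of \(\Gamma\)
is \(E\), and \(C(x,x')=K(w,w')\) whenever \((x,w),(x',w')\in\Gamma\). By
Cauchy--Schwarz and (A4), \(C(x,x)+C(x',x')-2C(x,x')\) vanishes only for
\(x=x'\), and likewise for \(K\). So \(\Gamma\) is the graph of an injection
\(\Theta\). It is continuous because \(\Gamma\) is compact, and onto by
invariance of domain. The first paragraph gives \(\Theta\in\Df_\gamma(R_0)\).
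Hausdorff convergence gives \(\max_l|\Theta(x_l)-w_l|\to0\), a contradiction.
\end{proof}

\begin{proposition}[Common landmarks]
\label{prop:landmarks}
There is \(R_1=R_1(d,\beta,L)\) with the following property. For every finite
\(\mathcal G\subset E\) and \(\alpha>0\), there is a rule that uses the subjects
\(i\le n/4\) to select observation indices \(\iota(c)\), \(c\in\mathcal G\),
among them, such that for large \(n\), with probability at least \(1-\alpha\):
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item all analysts make the same selection;
\item some \(\Theta^*\in\Df_\gamma(R_1)\) satisfies
\(\Theta^*(T_{\iota(c)})=c\) for all \(c\in\mathcal G\).
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(\zeta\) small in terms of \(\mathcal G\), and \(\tau\) from
Lemma~\ref{lem:rigidity}. Fix \(q\) so that \(T_1,\dots,T_q\) are \(\tau\)-dense
with probability at least \(1-\alpha/3\).

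Each analyst computes the Nadaraya--Watson smoother of \(Y_{i1}Y_{i2}\),
\(i\le n/4\), with a triangular kernel and a fixed bandwidth \(h_0\). The value
found by analyst \(\psi\) at \((\psi s,\psi t)\) uses the weights
\[
(1-|\psi T_{i1}-\psi s|/h_0)_+\,(1-|\psi T_{i2}-\psi t|/h_0)_+ .
\]
As functions of \((T_{i1},T_{i2})\), these are uniformly Lipschitz, so they form
a totally bounded family in the supremum norm. They are supported within
\(O(h_0)\) of \((s,t)\) and have means \(\gtrsim h_0^{2d}\). By Chebyshev's
inequality on a finite net, with probability tending to one the smoother differs
from \(C(s,t)\) by \(O(h_0)\), uniformly in \((\psi,s,t)\).

Each analyst rounds the \(q^2\) values at the first \(q\) locations down to the
grid \(Y_{11}+\tau\ZZ\), and then to a nearest point of \(\tau\ZZ\). Apply
\eqref{eq:offset} to the numbers \(C(T_l,T_{l'})\). For small \(h_0\) and large
\(n\), with probability at least \(1-2\alpha/3\) all analysts obtain the same
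matrix \(\bar C\), and \(|\bar C_{ll'}-C(T_l,T_{l'})|\le2\tau\).

For each of the countably many possible matrices, fix in advance
\(K\in\mathcal C\) and \(w_1,\dots,w_q\) with
\(|K(w_l,w_{l'})-\bar C_{ll'}|\le2\tau\), if these exist. On our event they do,
since \(C\) and the \(T_l\) qualify. Let \(\iota(c)\) be the least \(l\)
minimising \(|w_l-c|\), and put \(\iota\equiv1\) if there is no such \(K\).

Let \(\Theta\) be given by Lemma~\ref{lem:rigidity}. The points \(\Theta(T_l)\)
are \(O(\tau)\)-dense, so \(|\Theta(T_{\iota(c)})-c|\lesssim\zeta\). For small
\(\zeta\), a map in \(\Df_\gamma(2)\), made of disjoint bumps around the points
of \(\mathcal G\), sends each \(\Theta(T_{\iota(c)})\) to \(c\). Its composition
with \(\Theta\) is \(\Theta^*\).
\end{proof}

\subsection{One correction step}

Fix \(\varphi\in C_c^\infty(\RR^d)\) such that
\(\sum_{c\in\ZZ^d}P(c)\varphi(x-c)=P(x)\) for every polynomial \(P\) of degree
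at most \(k\). Such a function is obtained by gluing tensor Lagrange
interpolants with a lattice-invariant smooth partition of unity. Choose \(B\) so
that \(\varphi\) is supported in \(\{|x|\le B-2\}\). When \(1/\rho\) is a large
integer, let \(\mathcal G_\rho=\rho\ZZ^d/\ZZ^d\), whose elements we call
\emph{nodes}. For vectors \(v=(v_c)_{c\in\mathcal G_\rho}\) in \(\RR^d\), put
\[
I_\rho v(t)=\sum_cv_c\,\varphi\Bigl(\frac{t-c}\rho\Bigr).
\]
Let \(\|u\|_{\kappa,t,\rho}\) be the \(C^\kappa\) norm of
\(x\mapsto u(t+\rho x)\) on \(\{|x|\le1\}\).

The next lemma says that two charts move closer together when both send the same
sample points towards the same targets.

\begin{lemma}[Contraction of the disagreement]
\label{lem:step}
Let \(1<\kappa\le k\), \(\eta>0\) and \(\Lambda\ge B+1\). There is \(A_1\),
independent of \(\Lambda\), such that the following holds for small \(\rho\).
Let \(\id+u\) be a diffeomorphism of \(E\) with
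\(\|u\|_{\kappa,t,\Lambda\rho}\le\delta\le\rho\). Let
\(|v_c|,|v'_c|\le\rho^{1+\eta}\) at all nodes. Suppose that for each node with
\(|c-t|\le B\rho\) there is a point \(p_c\) such that
\[
|p_c-c|\le\rho^{1+\eta},\qquad v'_c=v_c-u(p_c).
\]
Then \(\id+u^+=(\id+I_\rho v')\circ(\id+u)\circ(\id+I_\rho v)^{-1}\) satisfies
\[
\|u^+\|_{\kappa,t,\rho}\le A_1(\Lambda^{-\kappa}+\rho^\eta)\,\delta .
\]
\end{lemma}

\begin{proof}
Move \(t\) to the origin and divide all lengths by \(\rho\). Write
\(\bar\delta=\delta/\rho\le1\), \(\theta=Iv\) and \(\theta'=Iv'\). All
derivatives of \(\theta\) and \(\theta'\) up to any fixed order are
\(O(\rho^\eta)\). In particular \(\id+\theta\) and \(\id+\theta'\) are
diffeomorphisms. Writing \(Iu\) for the operator applied to the values
\(u(c)\), we have on \(\{|x|\le2\}\)
\[
u^+\circ(\id+\theta)=(u-Iu)+I\bigl(u(c)-u(p_c)\bigr)_c
+\int_0^1\nabla\theta'(\id+\tau u)\,u\,d\tau .
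\]
We bound the three terms in \(C^\kappa\). On \(\{|x|\le B+1\}\), the function
\(u\) has norm at most \(\bar\delta\), and differs from its Taylor polynomial by
\(O(\Lambda^{-\kappa}\bar\delta)\). Since \(I\) reproduces that polynomial, the
first term is \(O(\Lambda^{-\kappa}\bar\delta)\). The second is
\(O(\rho^\eta\bar\delta)\), because \(|p_c-c|\le\rho^\eta\). The third is
\(O(\rho^\eta\bar\delta)\) by the product and composition bounds. Finally,
\((\id+\theta)^{-1}\) maps \(\{|x|\le1\}\) into \(\{|x|\le2\}\) and has bounded
derivatives, so composing with it costs a constant factor.
\end{proof}

\subsection{Agreement on all sampled locations}

\begin{theorem}[Common labels]
\label{thm:labels}
Let \(k>d\) and \(\alpha>0\). Consider either of the cases
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item \(\sigma=1\), and \(1/\eps_n=1/\eps\) is a fixed integer, at least \(2\);
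\item \(1<\sigma<k-d\), and \(1/\eps_n=\lceil n^{\sigma/(2\sigma+d)}\rceil\).
\end{enumerate}
There are constants \(R_3,R_4\), with \(R_3\) independent of \(\alpha\) and
\(\eps\), and a rule that computes from the subjects \(i\le n/2\) a chart
\[
\Theta^D\in\mathcal W:=\Df_1(R_3)\cap\Df_\sigma(R_4)
\]
with the following property. Let \(z^D(t)\) be the centre of the half-open cube
of the grid \(\eps_n\ZZ^d\) that contains \(\Theta^D(t)\). For large \(n\), with
probability at least \(1-\alpha\),
\[
\boxed{\ z^{\psi D}(\psi T_a)=z^D(T_a)\qquad
\text{for all }a\le N\text{ and all }\psi\in\Df_k(R).\ }
\]
\end{theorem}

\begin{proof}
Put \(\sigma_0=0\) in case (a) and \(\sigma_0=\sigma\) in case (b). Choose
\(\eta>0\) and exponents with
\begin{equation}
\label{eq:exponents}
1+\eta<\gamma'<\gamma,\qquad (d+\sigma_0)(1+2\eta)<k'<k''<k .
\end{equation}
Take an integer \(\Lambda\ge B+1\) so large that, for small \(\rho\), the factor
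in Lemma~\ref{lem:step} is at most \(\Lambda^{-\gamma'}\) when
\(\kappa=\gamma\), and at most \(\Lambda^{-k''}\) when \(\kappa=k\). Let
\(\rho_j=\Lambda^{-j}\) and \(\delta_j=\rho_j^{k'}\).

We use stages \(j_0<j_1<J\). The first is a large constant, independent of
\(\alpha\) and \(\eps\). Then \(j_1\ge2j_0\) is a large constant depending on
them. Finally, \(J\) is the largest integer with
\(\rho_J^{d(1+2\eta)}\ge1/n\).

Let \(\Theta_j^\psi\) be the chart of analyst \(\psi\) after stage \(j\),
composed with \(\psi\). Thus \(\Theta_j^\psi(T_a)\) is the position this analyst
assigns to observation \(a\). We omit the superscript when \(\psi=\id\). Every
stage after \(j_0\) has the form
\begin{equation}
\label{eq:update}
\Theta_j^\psi=(\id+I_{\rho_j}v^\psi)\circ\Theta_{j-1}^\psi,\qquad
|v_c^\psi|\le\rho_j^{1+\eta}.
\end{equation}
We track the disagreement \(u_j^\psi\), defined by
\(\Theta_j^\psi\circ\Theta_j^{-1}=\id+u_j^\psi\).

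\paragraph{Step 1: a first chart.}
Apply Proposition~\ref{prop:landmarks} with \(\mathcal G=\mathcal G_{\rho_{j_1}}\)
and \(\alpha/3\). All bounds on disagreements below refer to its event. The map
\(\Theta^*\circ\psi^{-1}\) sends \(\psi T_{\iota(c)}\) to \(c\), and lies in
\(\Df_\gamma(R_2)\) for a constant \(R_2\ge1\) independent of \(j_0\) and
\(j_1\). Fix a sequence that is uniformly dense in \(\Df_\gamma(R_2)\). Analyst
\(\psi\) takes its first term \(g\) with
\(|g(\psi T_{\iota(c)})-c|<\rho_{j_1}\) for all \(c\), or the identity if there
is none. The landmarks are \(O(\rho_{j_1})\)-dense. So, with
\(h=\rho_{j_0}\),
\[
\|g\circ\psi-\Theta^*\|_\infty\lesssim\rho_{j_1}\le h^\gamma .
\]

The analyst's first chart \(\bar g\) is the convolution of a lift of \(g\) with
a smooth even mollifier of width \(h\). It satisfies
\[
\|\bar g-g\|_\infty\lesssim h^\gamma,\qquad
\|\nabla\bar g-\nabla g\|_\infty\lesssim h^{\gamma-1},\qquad
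\|\nabla^l\bar g\|_\infty\lesssim h^{\gamma-l}\quad(l\ge2).
\]
For small \(h\) it is a diffeomorphism in a fixed ball of \(\Df_\gamma\). Define
\(u_j^*\) by \(\Theta^*\circ\Theta_j^{-1}=\id+u_j^*\). We claim that, with
\(A_2\) independent of \(j_0\) and \(j_1\),
\begin{equation}
\label{eq:start}
\|u_{j_0}^*\|_{\gamma,t,h}\le A_2h^\gamma,\qquad
\|u_{j_0}^\psi\|_{k,t,h}\le A_2h^\gamma\qquad\text{for all }t,\psi .
\end{equation}
Both functions are \(O(h^\gamma)\) in the supremum norm. The first is bounded in
\(C^\gamma\), so interpolation gives its bound. For the second, divide lengths
by \(h\). Each of the three maps whose composition is \(\id+u_{j_0}^\psi\) is
then locally within \(O(h^{\gamma-1})\), in \(C^k\), of an affine map with
bounded linear part. The same holds for the composition. By the supremum bound,
its affine part is within \(O(h^{\gamma-1})\) of the identity. This proves
\eqref{eq:start}.

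\paragraph{Step 2: corrections guided by the landmarks.}
For \(j_0<j\le j_1\) and \(c\in\mathcal G_{\rho_j}\subset\mathcal G\), use
\eqref{eq:update} with
\[
v_c^\psi=c-\Theta_{j-1}^\psi(T_{\iota(c)}),
\]
replaced by zero if it exceeds \(\rho_j^{1+\eta}\) in size. Put
\(p_c=\Theta_{j-1}(T_{\iota(c)})\). Before any replacement,
\begin{equation}
\label{eq:guided}
v_c=c-p_c=u_{j-1}^*(p_c),\qquad v_c^\psi=v_c-u_{j-1}^\psi(p_c).
\end{equation}
We show by induction, starting from \eqref{eq:start}, that for all \(t\) and
\(\psi\),
\[
\|u_j^*\|_{\gamma,t,\rho_j}\le A_2h^\gamma(\rho_j/h)^{\gamma'},\qquad
\|u_j^\psi\|_{k,t,\rho_j}\le A_2h^\gamma(\rho_j/h)^{k''}.
\]
At stage \(j-1\) both bounds are at most \(A_2\rho_{j-1}^{\gamma'}\), which is at
most \(\rho_j^{1+\eta}/2\) if \(j_0\) is large. So no replacement occurs. By
\eqref{eq:guided}, Lemma~\ref{lem:step} applies to \(u_{j-1}^*\) with
\(\kappa=\gamma\), \(v'=0\), and to \(u_{j-1}^\psi\) with \(\kappa=k\),
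\(v'=v^\psi\). This completes the induction. Since \(k''>k'\), for large \(j_1\)
we obtain
\begin{equation}
\label{eq:handover}
\|u_{j_1}^\psi\|_{k,t,\rho_{j_1}}\le\delta_{j_1}\qquad\text{for all }t,\psi .
\end{equation}

\paragraph{Step 3: corrections by rounding.}
Split the subjects \(n/4<i<\lfloor n/2\rfloor\) into batches of size
\(\gtrsim n/\log n\), one for each stage \(j_1<j\le J\). At stage \(j\), let
\(Q_c\) be the half-open cube of side \(\rho_j^{1+\eta}\) centred at the node
\(c\). Cut it into congruent half-open \emph{cells}, with side between
\(\rho_j^{\sigma+\eta}/2\) and \(\rho_j^{\sigma+\eta}\). Analyst \(\psi\) finds
the first \(i\) in the batch with \(\Theta_{j-1}^\psi(T_{i1})\in Q_c\). The
correction \(v_c^\psi\) is the vector from this point to the centre of its cell,
or zero if there is no such \(i\).

Let \(\omega=Y_{\lfloor n/2\rfloor,1}\), which has not been used so far. The
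final chart is \(\Theta^D=\Theta_J-\omega(1,\dots,1)\).

We check its regularity, for arbitrary data. Each correction in
\eqref{eq:update} has a gradient within \(O(\rho_j^\eta)\) of the identity
matrix. So all \(\Theta_j\) lie in \(\Df_1(R_3)\), with \(R_3\) independent of
\(j_1\). The chart \(\Theta_{j_1}\) is a composition of a fixed number of smooth
maps with bounded derivatives. For \(j>j_1\) we have
\(\|I_{\rho_j}v\|_\sigma\lesssim\rho_j^\eta\). For \(\sigma>1\) and
\(\|\nabla\Theta\|_\infty\le R_3\), the composition inequality
\cite[Theorem A.8]{Hormander} gives
\(\|\theta\circ\Theta\|_\sigma\lesssim\|\theta\|_\sigma(1+\|\nabla\Theta\|_{\sigma-1})\).
So stage \(j\) multiplies \(1+\|\nabla\Theta\|_{\sigma-1}\) by at most
\(1+O(\rho_j^\eta)\). The product converges, and the inversion bound gives
\(\Theta^D\in\mathcal W\).

\paragraph{Step 4: the relevant decisions have a margin.}
Let \(\Sigma\) be the set of points of \(E\) with some coordinate in
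\(\omega+\eps_n\ZZ\). Put \(W=\Sigma\) in case (a) and \(W=E\) in case (b). A
node of stage \(j\) is \emph{relevant} if it lies within \(B\rho_j\) of \(W\).
There are \(O(\rho_j^{1-d}/\eps)\) relevant nodes in case (a), and
\(\rho_j^{-d}\) in case (b).

Let \(Z_c\) be the set of points within \(\delta_{j-1}\) of the boundary of a
cell of \(Q_c\). Call \(c\) \emph{good} if some point \(\Theta_{j-1}(T_{i1})\) of
the batch lies in \(Q_c\cup Z_c\), and the first such point \(p_c\) is not in
\(Z_c\). This definition involves only the analyst \(\psi=\id\). Given
\(\omega\) and the earlier subjects, the points of the batch are i.i.d., with a
density bounded above and below independently of \(j_1\). Hence, for a constant
\(c_5>0\), the conditional probability that \(c\) is not good is
\[
\lesssim\frac{\delta_{j-1}}{\rho_j^{\sigma+\eta}}
+\exp\Bigl(-\frac{c_5\,n\rho_j^{d(1+\eta)}}{\log n}\Bigr).
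\]
By the choice of \(J\), \(n\rho_j^{d(1+\eta)}\ge n^{\eta/(1+2\eta)}\). In both
cases, the probability that some relevant node is not good is therefore at most
\[
A_3\sum_{j>j_1}\rho_j^{\,k'-d-\sigma_0-\eta}+o(1),
\]
where \(A_3\) is independent of \(j_1\) and \(n\), and depends on \(\eps\) in
case (a). The exponent is positive by \eqref{eq:exponents}. So the probability
is below \(\alpha/3\) for large \(j_1\) and \(n\).

\paragraph{Step 5: all analysts make the same relevant decisions.}
Suppose that every relevant node is good. We claim that
\begin{equation}
\label{eq:fine}
\|u_j^\psi\|_{k,t,\rho_j}\le\delta_j\qquad
\text{for all }t\in W,\ \psi\in\Df_k(R),\ j_1\le j\le J .
\end{equation}
We use the following observation. If \(\id+u\) is a homeomorphism and
\(|u|\le\delta\) within distance \(\delta\) of \(y\), then
\begin{equation}
\label{eq:brouwer}
|(\id+u)^{-1}(y)-y|\le\delta .
\end{equation}
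Indeed, by Brouwer's theorem \(x\mapsto y-u(x)\) has a fixed point in that cube.

For \(j=j_1\), \eqref{eq:fine} is \eqref{eq:handover}. Assume it for \(j-1\).
Let \(t\in W\), and let \(c\) be a node with \(|c-t|\le B\rho_j\). We have
\(\delta_{j-1}\le\rho_j/2\) for large \(j_1\), and \(\Lambda\ge B+1\). So
\(|u_{j-1}^\psi|\le\delta_{j-1}\) within distance \(\delta_{j-1}\) of \(Q_c\).
By \eqref{eq:brouwer}, \(\id+u_{j-1}^\psi\) sends no point outside
\(Q_c\cup Z_c\) into \(Q_c\). It also keeps \(p_c\) in its cell. Analyst
\(\psi\) therefore selects the same observation and the same cell, and
\(v_c^\psi=v_c-u_{j-1}^\psi(p_c)\). Lemma~\ref{lem:step} now gives
\eqref{eq:fine} at stage \(j\).

\paragraph{Step 6: the labels.}
Apply \eqref{eq:offset}, with \(y=\log n\), to the coordinates of the points
\(\Theta_J(T_a)\). The probability that one of these points is within
\(\delta_J\) of \(\Sigma\) is
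\(O(1/\log n+n\delta_J\log n/\eps_n)\). This tends to zero, because
\(\delta_J\asymp n^{-k'/(d(1+2\eta))}\) and
\[
\frac{k'}{d(1+2\eta)}>1+\frac{\sigma_0}d\ge1+\frac{\sigma_0}{2\sigma_0+d}.
\]

Next, \(\|u_J^\psi\|_\infty<\eps_n/4\). In case (b) this follows from
\eqref{eq:fine}. In case (a), \eqref{eq:update} and \eqref{eq:handover} give
\(\|u_J^\psi\|_\infty\lesssim\rho_{j_1}^{1+\eta}\), and we take \(j_1\) large.

Let \(Q\) be an open cube of \(E\setminus\Sigma\), and let \(Q^-\) consist of
its points farther than \(\delta_J\) from \(\Sigma\). By \eqref{eq:fine} and
\eqref{eq:brouwer}, the image of \(Q^-\) under \(\id+u_J^\psi\) does not meet
\(\Sigma\). This image is connected, and the centre of \(Q\) is sent into \(Q\).
So the image lies in \(Q\). Thus \(\Theta_J^\psi(T_a)\) and \(\Theta_J(T_a)\)
lie in the same cube, for all \(a\) and \(\psi\).
\end{proof}

\begin{remark}[Why \(k>d\) suffices]
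The corrections must be smaller than \(\rho\) for the charts to remain
diffeomorphisms. With this construction, agreement at all \(\rho^{-d}\) nodes
then needs \(k>d+1\). In case (a) the analysts need only agree on the walls
between the cubes, and that involves about \(\rho^{1-d}\) nodes.
\end{remark}

\subsection{The estimator}

Let \(\mathcal C'\subset\mathcal C\) have supremum-norm metric entropy
\(O(\eps^{-\nu})\) at radius \(\eps\), with \(\nu>0\). A bounded set of
\(C^\kappa\) functions of \(q\) variables has entropy \(O(\eps^{-q/\kappa})\)
\cite[Theorem 2.7.1]{vdVW}. For \(\mathcal C'=\mathcal C\) we may thus take
\(\nu=2d/\beta\), and then \(2/(2+\nu)=\beta/(\beta+d)\).

\begin{theorem}[An exactly equivariant estimator]
\label{thm:upper}
Let \(k>d\). In each of the following cases there is a positive semidefinite
estimator such that, with probability tending to one uniformly over the models
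in \(\mathcal P(\beta,L)\) with \(C\in\mathcal C'\), the event \(\mathcal E_n\)
holds and \(\ell_n+\|\hat C-C\|_{L^2}^2\le r_n\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \(k>d\) is arbitrary, and \(r_n\) is some sequence tending to zero.
\item \(k>d+1\), \(0<\sigma'<k-d\), and for a constant \(A\),
\[
\boxed{\ r_n=A\bigl(n^{-2/(2+\nu)}+n^{-2\sigma'/(2\sigma'+d)}\bigr).\ }
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix \(\alpha>0\). For (i), use case (a) of Theorem~\ref{thm:labels} and put
\(\bar\eps=\eps\). For (ii), use case (b) with \(\max(1,\sigma')<\sigma<k-d\),
and put \(\bar\eps=\eps_n+n^{-1/(2+\nu)}\). Implied constants below do not
depend on \(\alpha\) or \(\eps\). Write \(K_g(s,t)=K(g(s),g(t))\), and
\(z=z^D\).

The kernels \(K_g\) with \(K\in\mathcal C'\) and \(g\in\mathcal W\) are
uniformly bounded and uniformly Lipschitz. Let \(\mathcal N\) be a minimal
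\(\bar\eps\)-net of this family, consisting of members of it. Let
\(\mathcal N_0\) be a minimal \(\bar\eps\)-net of \(\mathcal W\). Then
\[
x:=\log|\mathcal N|+\log|\mathcal N_0|+\log n
\ \lesssim\ \bar\eps^{\,-\nu}+A_4\bar\eps^{\,-d/\sigma}+\log n,
\]
where \(A_4\) depends on \(R_4\). Breaking ties in a fixed order, define
\[
\hat K=\operatorname*{arg\,min}_{K\in\mathcal N}\sum_{i>n/2}
\bigl\{Y_{i1}Y_{i2}-K_z(T_{i1},T_{i2})\bigr\}^2,\qquad \hat C=\hat K_z .
\]
The fitted matrix is a function of the responses and the labels \(z(T_a)\).
So \(\PP(\mathcal E_n)\ge1-\alpha\) for large \(n\).

Since \((\Theta^D)^{-1}\in\mathcal W\), some \(K\in\mathcal N\) has
\(\|K_z-C\|_\infty\lesssim\bar\eps\). Condition on the subjects \(i\le n/2\),
and let \(\|\cdot\|\) be the norm of \(L^2(f\otimes f)\). For
\(K\in\mathcal N\) and \(\Delta=K_z-C\), the excess squared residuals
\[
\xi_i=\Delta^2-2\Delta\,(Y_{i1}Y_{i2}-C),
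\qquad\text{evaluated at }(T_{i1},T_{i2}),
\]
are i.i.d.\ with mean \(\|\Delta\|^2\). By (A2),
\(\EE|\xi_i|^q\le q!\,A_5^q\|\Delta\|^2\) for \(q\ge2\). By Bernstein's
inequality, their average is within \(\|\Delta\|^2/2+O(x/n)\) of
\(\|\Delta\|^2\), except with probability \(2e^{-x}\). A union bound over
\(\mathcal N\) gives, with probability \(1-O(1/n)\),
\[
\|\hat C-C\|^2\lesssim\bar\eps^{\,2}+x/n .
\]

To bound \(\ell_n\), note that \(\hat C\) is uniformly within \(O(\bar\eps)\) of
one of the non-random kernels \(K_g\), \(K\in\mathcal N\),
\(g\in\mathcal N_0\). For each of these, the average of
\((K_g-C)^2(T_a,T_b)\) over \(a\ne b\) is a \(U\)-statistic with a bounded
nonnegative kernel. It obeys Bernstein's inequality with sample size
\(\lfloor N/2\rfloor\) \cite[Section 5]{Hoeffding}. So it is at most
\(2\|K_g-C\|^2+O(x/n)\), except with probability \(e^{-x}\). The terms \(a=b\)
contribute \(O(1/n)\). A second union bound gives
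\(\ell_n\lesssim\bar\eps^{\,2}+x/n\) with probability \(1-O(1/n)\).

For large \(n\), the quantity \(\bar\eps^{\,2}+x/n\) is at most \(2\eps^2\) in
case (i). In case (ii) it is \(O(n^{-2/(2+\nu)}+n^{-2\sigma'/(2\sigma'+d)})\),
since \(\sigma>\sigma'\) absorbs \(A_4\). Finally take \(\alpha=1/l\) for
\(l=2,3,\dots\), and also \(\eps=1/l\) in case (i). Choose increasing integers
\(n_l\) such that the conclusions for the \(l\)-th estimator hold with
probability at least \(1-2/l\) whenever \(n\ge n_l\). Use that estimator for
\(n_l\le n<n_{l+1}\).
\end{proof}

\section{Symmetry as an obstruction}
\label{sec:symmetry}

The construction above starts by recognising locations from their covariances.
If the model ignores two coordinates, it is invariant under the non-amenable
group \(SL_2(\ZZ)\) acting on them. In that case no amount of smoothness helps.

\begin{theorem}[Symmetry obstruction]
\label{thm:symmetry}
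Let \(d\ge3\). Consider a regular model in which \(C\) and \(p\) do not depend
on the last two coordinates of any location. For every \(k\ge1\), no estimator
is both consistent and \(k\)-equivariant at this model.
\end{theorem}

An example is the Gaussian model with uniform design and
\(C(s,t)=\cos2\pi(s_1-t_1)\).

\begin{proof}
Write \(T_a=(S_a,O_a)\in\TT^{d-2}\times\TT^2\). The vector \(O=(O_a)\) is
uniform and independent of \((S,Y)\). Regard \(C\) as a kernel on
\(\TT^{d-2}\), and choose \(c_0,\vartheta,U_0,p_0\) for it as in the proof of
Theorem~\ref{thm:lower}. Suppose that an estimator is consistent and
\(k\)-equivariant. Fix \(\eps>0\) and take \(M=n\). The averaging argument in
Step~1 of that proof gives non-random pairs \((a_l,b_l)\) for which the fraction
of inaccurate indices tends to zero in probability. Let
\(Z(D)\in(\eps\ZZ)^M\) be the corresponding label.

\paragraph{Step 1: the label forgets \(O\).}
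The shears \(g_1(o)=(o_1+o_2,o_2)\) and \(g_2(o)=(o_1,o_1+o_2)\) define elements
of \(\Df_k(2)\). There is \(c_6>0\) such that, for all \(N\) and all
\(\phi\in L^2((\TT^2)^N)\),
\begin{equation}
\label{eq:gap}
\|\phi\circ g_1-\phi\|^2+\|\phi\circ g_2-\phi\|^2\ge c_6\operatorname{Var}\phi,
\end{equation}
where the shears act on all \(N\) points. This is the spectral gap behind the
expanders of \cite{GabberGalil}, and we recall a proof. If it fails, there are
centred unit vectors \(\phi\) for which the left side tends to zero. Send each
nonzero frequency in \((\ZZ^2)^N\) to the line through its first nonzero
component. This carries \(|\hat\phi|^2\) to a probability on the projective
line. Any weak limit is invariant under both transposed shears. But the only
invariant probability of a shear is the point mass at its fixed line, and the
two fixed lines differ.

Apply \eqref{eq:gap} to the indicators of \(\{Z=z\}\), given \((S,Y)\), and sum
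over \(z\). Equivariance gives \(\EE\sum_z\PP(Z=z\mid S,Y)^2\to1\). So a
conditionally most likely label \(Z_0(S,Y)\) satisfies \(\PP(Z=Z_0)\to1\).

\paragraph{Step 2: the label is stable under noise.}
If a positive density is \(C^1\) in a real parameter and has finite, continuous
Fisher information, its \(n\)-fold products at \(n^{-1/2}\) and at \(0\) are
contiguous \cite[Lemma 7.6, Theorem 7.2 and Example 6.5]{vdV}. Let \(\xi_a\) be
a fixed bounded function of i.i.d.\ auxiliary variables, one for each \(a\),
independent of \((S,Y)\). By Assumption~\ref{ass:regular}, replacing \(S\) with
\[
S^\xi=(S_a+n^{-1/2}\xi_a\mathbf e_1)_a
\]
then gives a contiguous joint law of locations, responses and auxiliary
variables.

For large \(n\), the map
\(\psi_n(s,o)=(s+n^{-1/2}\cos(2\pi o_1)\mathbf e_1,o)\) lies in \(\Df_k(2)\).
Take \(\xi_a=\cos(2\pi O_{a,1})\). Contiguity and equivariance give, with
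probability tending to one,
\[
Z_0(S^\xi,Y)=Z(\psi_nD)=Z(D)=Z_0(S,Y).
\]
By contiguity we may repeat this with seven independent copies of \(\xi\). If
\(\zeta\) is their sum, then \(\PP\{Z_0(S^\zeta,Y)=Z_0(S,Y)\}\to1\).

\paragraph{Step 3: stability under small deterministic shifts.}
The characteristic function of \(\zeta_a\) is the seventh power of the Bessel
function \(J_0\), and is \(O(|u|^{-7/2})\). So \(\zeta_a\) has a compactly
supported, twice continuously differentiable density \(q\). The inequality
\(q'^2\le2\|q''\|_\infty q\) shows that \(\sqrt q\) is Lipschitz. The squared
Hellinger distance between \(\zeta\) and \(\zeta+v\) is therefore
\(O(\sum_av_a^2)\).

Put \(P_z(s,y)=\PP\{Z_0(s^\zeta,y)=z\}\). There is thus \(c_7>0\), independent
of \(\eps\), such that moving \(n\) of the points \(s_a\) along \(\mathbf e_1\),
each by at most \(\delta=c_7/n\), changes every \(P_z\) by at most \(1/4\).

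\paragraph{Step 4: expansion.}
Let \(A_z\) be the set of \((s,y)\) with \(P_z(s,y)>3/4\) for which at least
\(p_0M\) indices satisfy \((s_{a_l},s_{b_l})\in U_0\) and
\(|C(s_{a_l},s_{b_l})-z_l|\le3\eps/2\). By consistency and Steps~1--2,
\(\PP(\bigcup_zA_z)\to1\). Let \(V_z\) have component
\[
\delta\,\vartheta(s_{a_l},s_{b_l})
\tanh\bigl(\{C(s_{a_l},s_{b_l})-z_l\}/\eps\bigr)\,\mathbf e_1
\]
at index \(a_l\), and zero at the other indices. By Step~3, \(P_z>1/2\) on
\(\Phi_z^\tau(A_z)\) for \(\tau\le1\), so these sets are disjoint. As before,
Lemma~\ref{lem:expansion} applies, now to the law of \((S,Y)\), with
\[
\lambda=c_0p_0\tanh'(2)\,c_7/\eps,\qquad
H=\delta\sum_l\bigl(\|\partial_{s_1}\vartheta\|_\infty
+|\mathbf e_1\cdot\nabla_{s_{a_l}}\log\pi|\bigr).
\]
Here \(\EE H\) is bounded independently of \(n\) and \(\eps\). Letting
\(n\to\infty\) gives \(1\le e^{-\lambda}+O(\eps)\), which is false for small
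\(\eps\).
\end{proof}

\section{Consequences for rates, FPCA and PACE}
\label{sec:consequences}

For a class of models, define the \emph{equivariant exponent} as the supremum of
the \(\theta\) for which some estimator is \(k\)-equivariant and has
\(\ell_n=O_P(n^{-\theta})\), both uniformly over the class.

\begin{corollary}[The second threshold and exact exponents]
\label{cor:rates}
Let \(L\) be sufficiently large.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let \(\beta\ge2\). On \(\mathcal P(\beta,L)\), a \(k\)-equivariant
estimator can attain \(n^{-\beta/(\beta+d)}\) if \(k>d+\beta/2\), and cannot if
\(k<d+\beta/2\).
\item If \(d+1<k\le d+\beta/2\), the equivariant exponent of
\(\mathcal P(\beta,L)\) is \(2(k-d)/(2k-d)\).
\item Let \(k>d+1\), and fix \(q\ge2d\). Consider the models in
\(\mathcal P(k,L)\) with \(C=\sum_{l\le q}\phi_l\otimes\phi_l\) and
\(\|\phi_l\|_k\le L\). An unconstrained estimator attains \(n^{-2k/(2k+d)}\),
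whereas the equivariant exponent is
\[
\frac{2(k-d)}{2(k-d)+d}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Each class contains the regular Gaussian model with covariance
\(\sum_i\cos2\pi(s_i-t_i)\), so Theorem~\ref{thm:lower} applies. For the upper
bounds use Theorem~\ref{thm:upper}(ii), noting that
\(2\sigma/(2\sigma+d)\ge\beta/(\beta+d)\) exactly when \(\sigma\ge\beta/2\). In
(iii) one may take \(\nu=d/k\). The unconstrained rate follows from the
least-squares argument in that proof, with \(z\) the identity and
\(\mathcal N\) a net of \(\mathcal C'\).
\end{proof}

\begin{corollary}[Coordinate-free FPCA and scores]
For the estimators of Theorem~\ref{thm:upper}, on \(\mathcal E_n\) all analysts
obtain the same value of any statistic computed from \(F\) and the responses.
This includes the eigenvalues \(\hat\lambda_j\) and spectral projectors of
\(F/N\), and the PACE scores formed from them. If \(\lambda_j\) are the
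eigenvalues of the covariance operator on \(L^2(f)\), and both sequences are
decreasing and padded with zeros, then
\[
\sum_j(\hat\lambda_j-\lambda_j)^2\le2\ell_n+O_P(1/n).
\]
\end{corollary}

\begin{proof}
The first statement is the definition of \(\mathcal E_n\). For the second, write
\(C(s,t)=\langle\Phi(s),\Phi(t)\rangle\) in the reproducing kernel Hilbert
space. The matrix \((C(T_a,T_b)/N)\) is at squared Hilbert--Schmidt distance
\(\ell_n\) from \(F/N\). Its nonzero eigenvalues are those of
\(N^{-1}\sum_a\Phi(T_a)\otimes\Phi(T_a)\). This average has variance \(O(1/N)\)
in Hilbert--Schmidt norm, and its mean has eigenvalues \(\lambda_j\). Now apply
twice the Hoffman--Wielandt inequality, which bounds the \(\ell^2\) distance
between the ordered spectra of positive operators by their Hilbert--Schmidt
distance.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In dimension at least two, curvature alone does not prevent an estimator from
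being exactly equivariant with high probability. For the models considered here,
feasibility depends on how the regularity of the coordinate changes compares
with the dimension, and on whether the covariance distinguishes locations.

\paragraph{Related literature.}
The closest work is \cite{Nembe}, from which we take the problem of exact
commutation for sparse covariance estimation. The gains from a known finite
symmetry are studied there and in \cite{NembePhase}. Biau, Devroye, Dujmovi\'c
and Krzy\.zak \cite{BDDK} construct a consistent affine-invariant regression
estimate. They review rules invariant under monotone changes of the separate
axes, and suggest seeking invariance under large classes of nonlinear maps. For
fully observed signals, Lipschitz operators on \(L^p\), \(p<\infty\), that
commute with all diffeomorphisms act pointwise \cite{SMBO}, while the scattering
transform achieves approximate invariance \cite{Mallat}.

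Several ingredients have precedents. Computing a standard representative of the
data is known as canonicalization, and obstructions to doing so continuously are
given in \cite{DLS}. Rounding with a shared random offset is a basic tool for
replicable algorithms \cite{ILPS}. The link between stable rounding and
isoperimetry in high dimension is developed in \cite{KORW}, and
Lemma~\ref{lem:expansion} is an elementary inequality of that kind. Correcting a
map by compositions at successively finer scales is in the spirit of
Nash--Moser iteration. Step~3 in the proof of Theorem~\ref{thm:symmetry} is
randomized smoothing \cite{CRK}. That non-amenable groups can make invariant
procedures inefficient is classical \cite{BondarMilnes}.

\paragraph{What the paper establishes.}
For regular models in \(\mathcal P(\beta,L)\) on the torus, consistency is
compatible with \(k\)-equivariance exactly when \(k>d\). For \(k>d+1\), the
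additional error has the exponent of estimating a function of \(d\) variables
with \(k-d\) derivatives. When \(d\ge3\), there are analytic models violating
(A4) at which no value of \(k\) suffices.

\paragraph{Open questions.}
The optimal rate for \(d<k\le d+1\) is not determined here, nor is the exact
behaviour at \(k=d+\beta/2\). Requiring equivariance for each fixed \(\psi\)
separately is weaker and may have a different threshold.
Theorem~\ref{thm:symmetry} leaves open whether a separation condition is needed
when \(d=2\). It would also be useful to treat general compact manifolds and to
find a practical version of the estimator.

\end{document}
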